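# On mixed-integer approximations of analytic maps: the minimum number of binary variables up to an additive constant

Claude

*Autonomous unpublished manuscript*

**Abstract** Non-linear terms in optimization problems are often replaced by mixed-integer programming (MIP) approximations, obtained from triangulations or from univariate reformulations. We determine how many binary variables the best of all formulations needs. For every fixed real-analytic map $F$ on a box, an approximation of its graph with error $\varepsilon$ requires $\nu\log_2(1/\varepsilon)+O(1)$ binary variables, where $\nu$ is a rational number defined by the Taylor series of $F$. The lower bound allows arbitrary convex constraints and continuous auxiliary variables. It is attained by a sharp linear formulation built on overlapping cells. For polynomial maps with rational data, $\log_2\log_2(1/\varepsilon)+O(1)$ further binary variables permit a formulation of polylogarithmic size. For a scalar function, $\nu$ is half the maximum rank of the Hessian. For vector-valued maps, no pointwise rank of the Hessians gives the answer: we exhibit a cubic map with $\nu=10/3$ whose Hessians are everywhere linearly equivalent to those of a bilinear map with $\nu=3$.

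**Keywords** Piecewise linear approximations · MIP formulations · Univariate reformulations · Binary variables · O-minimal structures

**Mathematics Subject Classification** 90C11 · 90C26 · 41A25 · 14P15

## 1 Introduction

Models of gas networks, power flow and blending contain products, quotients and other analytic terms. A common approach replaces these terms by a MIP formulation that reproduces them up to an error $\varepsilon$. One can triangulate the domain of each term, or first rewrite it as a sum of univariate functions.

Bärmann, Burlacu, Hager and Kleinert [2] compare these two options for the product $xy$. They show that univariate reformulations need $O(\varepsilon^{-1/2})$ simplices, whereas bivariate triangulations need $\Omega(\varepsilon^{-1})$ but have tighter continuous relaxations. They count simplices as a substitute for binary variables, because the number of binary variables depends on the modelling. This leads to the question studied here: how many binary variables does a non-linear map require when every way of modelling it is allowed?

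Much of the literature concerns particular constructions. Logarithmic encodings of given pieces are developed in [18, 19], and formulations of quadratic terms with logarithmically many binary variables in [3]. Optimal triangles for $xy$ are studied in [5, 16], and the minimum number of linear pieces in [9]. The midpoint lemma of [14] gives lower bounds that do not depend on the formulation.

The closest results known to us come from publicly posted research notes on the integer dimension of non-linear graphs, which we quote from memory and cannot cite precisely. For quadratic maps, they identify the coefficient of $\log_2(1/\varepsilon)$ as half the noncommutative rank of the Hessians, which is a fractional vertex cover number for a list of products. They also treat scalar functions of constant Hessian rank, and their lower bounds allow general integer variables. We claim no novelty for these cases. For a general map, two difficulties appear. The directions in which the map is nearly affine can turn from point to point, and they can degenerate on singular sets.

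In this paper, we answer the question for every fixed real-analytic map $F$ on a box. We prove that

(i) the minimum number of binary variables is $\nu(F)\log_2(1/\varepsilon)+O(1)$ for a rational invariant $\nu(F)$, and

(ii) this number is attained by a sharp linear formulation.

Two consequences stand out. For scalar functions, $2\nu(F)$ is the maximum rank of the Hessian, with no constant-rank assumption. For vector-valued maps, the natural extension of the quadratic rank formula is false, and $2\nu(F)$ need not even be an integer.

Our invariant is a version of Derksen's $G$-stable rank [6] for Taylor series. Invariant theory was used to measure the flatness of submanifolds by Gressman [11]. The upper bound adapts Kempf's choice of a shortest optimal weight vector [13] and the weighted dimension count for submanifolds of Carnot–Carathéodory spaces [12].

Section 2 fixes the definitions. Section 3.1 proves the bounds, Sect. 3.2 evaluates $\nu(F)$, and Sect. 3.3 returns to univariate reformulations. Section 4 concludes, and Appendix A constructs the formulation of polylogarithmic size.

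## 2 MIP formulations, definable sets and weighted frames

Throughout, $D\subset\mathbb R^n$ is a compact box with non-empty interior, and $F$ is a real-analytic map from a neighbourhood of $D$ to $\mathbb R^m$. We write $\|\cdot\|$ for the maximum norm and $|\cdot|$ for the Euclidean norm and its operator norm. We take $\varepsilon\in(0,1]$. Constants may depend on $F$ and $D$, but not on $\varepsilon$.

After rescaling the variables, we may assume that $F$ is holomorphic and bounded on the complex $4\sqrt n$-neighbourhood of $D$.

### 2.1 Formulations and flat sets

**Definition 1** Let $Q\subseteq\mathbb R^n\times\mathbb R^m\times\mathbb R^p\times[0,1]^q$ be convex, and put
$$G:=\{(x,z):\ (x,z,\lambda,b)\in Q\text{ for some }\lambda\in\mathbb R^p,\ b\in\{0,1\}^q\}.$$
We call $Q$ an *$\varepsilon$-formulation* of $F$ with $q$ binary variables if the projection of $G$ onto $x$ equals $D$, and $\|z-F(x)\|\le\varepsilon$ for all $(x,z)\in G$.

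The formulation is *linear* if $Q$ is a polyhedron. It is a *relaxation* if $G$ contains the graph of $F$. It is *sharp* if the projection of $Q$ onto $(x,z)$ equals $\operatorname{conv}(G)$.

This includes the univariate and bivariate formulations of $\varepsilon$-approximations in [2].

**Definition 2** A convex set $K$ is *$\varepsilon$-flat* if $\|F-a\|\le\varepsilon$ on $K$ for some affine map $a$.

### 2.2 Definable sets

We use *definable* to mean definable in the real field with exponentiation and restricted analytic functions. This structure is o-minimal. We need the following standard facts; see [7, 8, 17].

- **(D1)** A countable definable set is finite. A definable family of non-empty sets has a definable selection.
- **(D2)** A definable set has a finite partition into definable $C^1$ manifolds, compatible with finitely many given definable subsets, on which given definable maps are $C^1$. A definable family can be partitioned in this way into finitely many definable families of manifolds, each family having a fixed dimension.
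- **(D3)** For non-empty definable $S$, we have $\dim(\overline S\setminus S)<\dim S$.
- **(D4)** The finite members of a definable family have bounded cardinality.
- **(D5)** A closed definable set has a finite definable $C^1$ Whitney stratification compatible with a given definable subset. In particular, if points of one stratum converge to a point $p$ and their tangent spaces converge, then the limit contains the tangent space of the stratum through $p$.
- **(D6)** If $S$ is definable without exponentiation and $p\in\overline S$, there is an arc $\gamma$, analytic near $0$, with $\gamma(0)=p$ and $\gamma(t)\in S$ for small $t>0$.

For a measurable subset $S$ of a definable $k$-dimensional manifold, the area formula gives
$$\operatorname{vol}_k(S)\le\sum_\pi\int_{\mathbb R^k}\#\big(S\cap\pi^{-1}(t)\big)\,dt, \tag{1}$$
where $\pi$ runs over the coordinate projections onto $\mathbb R^k$. Infinite fibres occur only over a null set. By (D4), a uniformly bounded definable family of $k$-dimensional manifolds therefore has uniformly bounded volume.

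### 2.3 Weighted frames

Put $R_x(h):=F(x+h)-F(x)-DF(x)h$. For a matrix $A$ and a multi-index $\alpha$, let $\partial_A^\alpha F(x)$ be the derivative of order $\alpha$ of $h\mapsto F(x+Ah)$ at $h=0$.

**Definition 3** A *weighted frame* $(U,w)$ consists of an invertible matrix $U$ with columns $u_1,\dots,u_n$ and weights $w\in[0,\infty)^n$. It is *admissible* at $x$ if
$$\partial_U^\alpha F(x)=0\quad\text{for all }\alpha\text{ of order at least two with }\alpha\cdot w<1.$$
We define
$$\nu(F,x):=\inf\Big\{\sum_iw_i:\ (U,w)\text{ is admissible at }x\Big\},\qquad \nu(F):=\sup_{x\in D}\nu(F,x).$$

Weights above $1$ can be lowered to $1$. If the weights are sorted increasingly, adding multiples of earlier columns to later ones preserves admissibility. By Gram–Schmidt, it thus suffices to consider orthogonal $U$ and $0\le w_1\le\dots\le w_n\le1$.

Write $\varepsilon^w:=\operatorname{diag}(\varepsilon^{w_1},\dots,\varepsilon^{w_n})$. The *cell* of an orthogonal frame at $x$ is $x+U\varepsilon^w[-1,1]^n$. The first lemma says that admissible frames have flat cells.

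**Lemma 1** *There is a constant $C_0\ge1$ such that every orthogonal frame admissible at $x\in D$ satisfies*
$$\|R_x(U\varepsilon^wh)\|\le C_0\varepsilon\qquad\text{for all }\varepsilon\text{ and all }h\in\mathbb C^n\text{ with }\|h\|\le3. \tag{2}$$
*Conversely, a bound $O(\varepsilon)$ for all $h\in[-1,1]^n$ implies admissibility.*

*Proof* Write $R_x(Uh)=\sum_\alpha c_\alpha h^\alpha$. Cauchy's estimates bound $\sum_\alpha\|c_\alpha\|3^{\alpha_1+\dots+\alpha_n}$ uniformly in $x$ and $U$. This gives (2).

For the converse, assume $R_x\ne0$. By Dickson's lemma, the support $\{\alpha:c_\alpha\ne0\}$ has finitely many minimal elements. Hence $\alpha\cdot w$ attains a minimum $\omega$ on it. As $\varepsilon\to0$, the map $\varepsilon^{-\omega}R_x(U\varepsilon^wh)$ tends to the non-zero analytic map $\sum_{\alpha\cdot w=\omega}c_\alpha h^\alpha$. Thus $\omega\ge1$. □

We call an admissible orthogonal frame with sorted weights *optimal* at $x$ if it minimizes $\sum_iw_i$ and, subject to this, minimizes $|w|$. The second minimization is essential for the upper bound.

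**Lemma 2** *Admissibility is a closed condition on $(x,U,w)\in D\times O(n)\times[0,1]^n$. The function $\nu(F,\cdot)$ is lower semicontinuous and takes finitely many values, all rational.*

*Moreover, there are finitely many open definable sets $\Omega\subset D$, with dense union, each carrying optimal frames $(U(x),w)$ such that $w$ is constant and rational and $U$ is definable and $C^1$.*

*Proof* Closedness holds because the inequality $\alpha\cdot w<1$ is strict. By compactness, optimal frames exist and $\nu(F,\cdot)$ is lower semicontinuous.

For fixed $x$ and $U$, Dickson's lemma shows that the admissible weights form a rational polyhedron. The weight vector of an optimal frame is the point of smallest norm in a face of this polyhedron, so it is rational.

By Lemma 1, admissibility is a definable condition. By (D1), we can select optimal frames definably, and the selected weights take only finitely many values. Now apply (D2). □

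## 3 Structural properties of optimal MIP formulations

### 3.1 Number of binary variables

We abbreviate $\nu:=\nu(F)$.

#### 3.1.1 Lower bound

We bound the volume of a flat set. The first step passes from function values to Taylor coefficients, uniformly over arbitrarily thin ellipsoids. Let $\mathbb B$ be the Euclidean unit ball.

**Lemma 3** *For $x\in D$ and $|A|\le1$, put*
$$e(x,A):=\min_{a\text{ affine}}\ \max_{h\in\mathbb B}\|F(x+Ah)-a(h)\|.$$
*For every $\alpha$ of order at least two, there is a constant $C_\alpha$ with $\|\partial_A^\alpha F(x)\|\le C_\alpha\,e(x,A)$.*

*Proof* If $e(x,A)=0$, the derivative vanishes. Suppose that the claim fails. Then the closure of the bounded set
$$\{(x,A,s):\ 0<e(x,A)\le s\|\partial_A^\alpha F(x)\|,\ 0<s\le1\}$$
contains a point with $s=0$. By (D6), there is an analytic arc $(x(t),A(t),s(t))$ with $s(0)=0$ that lies in this set for small $t>0$.

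The map $R_{x(t)}(A(t)h)$ is holomorphic in $(t,h)$ and not identically zero. Hence it equals $t^j(P(h)+O(t))$ for some $j$ and some $P\ne0$, uniformly on a complex neighbourhood of $\mathbb B$. Since $P$ vanishes to second order at $0$, it is not affine. Thus $e(x(t),A(t))\ge ct^j$, while the derivative is $O(t^j)$. This contradicts $s(t)\to0$. □

**Lemma 4** *There is a ball $B$ centred in $D$ such that every $\varepsilon$-flat convex subset of $B\cap D$ has volume $O(\varepsilon^\nu)$.*

*Proof* Choose $x_0$ with $\nu(F,x_0)=\nu$. By John's theorem, it suffices to consider ellipsoids $x+U\operatorname{diag}(\sigma)\mathbb B$ with $U\in O(n)$, $0<\sigma_i\le1$ and $x$ close to $x_0$.

Fix $U_0\in O(n)$, and let $\mathcal S$ be the finite set of minimal elements of the support of $R_{x_0}(U_0h)$. For $(x,U)$ near $(x_0,U_0)$ and $\alpha\in\mathcal S$, the norms $\|\partial_U^\alpha F(x)\|$ are bounded away from zero. If the ellipsoid is $\varepsilon$-flat, Lemma 3 gives $\sigma^\alpha\le C\varepsilon$ for all $\alpha\in\mathcal S$.

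We may assume $C\varepsilon<1$ and write $\sigma_i=(C\varepsilon)^{w_i}$. Then $w\ge0$ and $\alpha\cdot w\ge1$ on $\mathcal S$. So $(U_0,w)$ is admissible at $x_0$, and $\prod_i\sigma_i\le(C\varepsilon)^\nu$. Finitely many neighbourhoods of matrices $U_0$ cover $O(n)$, which proves the claim. □

#### 3.1.2 Variation of optimal frames

Every point is the centre of a $C_0\varepsilon$-flat cell of volume at least $\varepsilon^\nu$. This alone does not give a small cover, since differently oriented cells can overlap heavily. We now show that optimal frames turn slowly enough.

Until the end of Sect. 3.1.3, we fix one set $\Omega$ from Lemma 2, with its frames $(U(x),w)$.

**Lemma 5** *If $w_k<w_i-w_j$, then $u_i^\top(Du_j)\,u_k=0$ on $\Omega$.*

*Proof* Suppose that this quantity equals $\tau\ne0$ at $x\in\Omega$. We construct a better frame at $x$ by averaging two cells.

Choose $\gamma$ with $w_k<\gamma<w_i-w_j$. For small $\varepsilon$, the implicit function theorem gives $y\in\Omega$ with
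$$x=y+\varepsilon^\gamma u_k(y),\qquad y=x-\varepsilon^\gamma u_k(x)+o(\varepsilon^\gamma).$$
Put $A_0:=U(x)\varepsilon^w$ and $A_1:=U(y)\varepsilon^w$. As $\gamma>w_k$, the point $x$ lies in the cell at $y$. By (2) and Cauchy's estimates, for every $\ell\ge2$ we have
$$\|D^\ell F(x)[Ah_1,\dots,Ah_\ell]\|\le C_\ell\,\varepsilon\qquad(h_1,\dots,h_\ell\in\mathbb B) \tag{3}$$
for both $A=A_0$ and $A=A_1$.

Take a singular value decomposition $A_0^{-1}A_1=V\Sigma W^\top$, and put $A_*:=A_0V\Sigma^{1/2}$. Corresponding columns of $A_0V$, $A_*$ and $A_0V\Sigma=A_1W$ are parallel. The length of each column of $A_*$ is the geometric mean of the other two lengths. Evaluating $D^\ell F(x)$ on columns shows that $A_*$ satisfies (3), with larger constants. In addition,
$$|A_*|\le\sqrt n,\qquad |\det A_*|=\varepsilon^{w_1+\dots+w_n}. \tag{4}$$

Let $\Lambda(A)$ be the Euclidean norm of the vector of logarithms of the singular values of $A$. The matrix $A_*A_*^\top$ is the geometric mean of $A_0A_0^\top$ and $A_1A_1^\top$. The semiparallelogram law for positive definite matrices [4, Sect. 6.1] therefore states that
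$$\Lambda(A_*)^2\le\tfrac12\Lambda(A_0)^2+\tfrac12\Lambda(A_1)^2-\tfrac14\Lambda(A_0^{-1}A_1)^2 .$$
Here $\Lambda(A_0)=\Lambda(A_1)=|w|\ln(1/\varepsilon)$. With $\eta:=w_i-w_j-\gamma>0$, the $(i,j)$ entry of $A_0^{-1}A_1$ is
$$\varepsilon^{w_j-w_i}u_i(x)^\top u_j(y)=-(\tau+o(1))\,\varepsilon^{-\eta}.$$
Consequently,
$$\Lambda(A_*)^2\le\big(|w|^2-\eta^2/4+o(1)\big)\ln^2(1/\varepsilon). \tag{5}$$

Write $A_*=U_\varepsilon\varepsilon^{w(\varepsilon)}V_\varepsilon$ with orthogonal $U_\varepsilon,V_\varepsilon$. By (5), the pairs $(U_\varepsilon,w(\varepsilon))$ converge to some $(U^*,w^*)$ along a sequence $\varepsilon\to0$. From (4) and (5), we obtain
$$w^*\ge0,\qquad\sum_l w_l^*=\sum_lw_l,\qquad|w^*|<|w|.$$
By (3), $\|\partial_{U_\varepsilon}^\alpha F(x)\|=O(\varepsilon^{1-\alpha\cdot w(\varepsilon)})$ for every $\alpha$ of order at least two. This tends to zero if $\alpha\cdot w^*<1$. Hence $(U^*,w^*)$ is admissible at $x$, contradicting optimality. □

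Next, we restate Lemma 5 in a form that survives at the boundary of $\Omega$. Let $E:=\mathbb R^n\times O(n)$, which has dimension $N:=n(n+1)/2$. The one-forms
$$\theta_k:=u_k^\top dx\quad(\text{weight }w_k),\qquad \theta_{ij}:=u_i^\top du_j\quad(i>j,\ \text{weight }w_i-w_j)$$
form a basis of each cotangent space of $E$. We call a subspace of a tangent space *light* if every wedge product of these forms with total weight greater than $\nu$ vanishes on it. Subspaces and limits of light spaces are light.

Let $\Gamma^\circ:=\{(x,U(x)):x\in\Omega\}$, and let $\Gamma$ be its closure. The set $\Gamma$ is compact and projects onto $\overline\Omega$. By Lemma 2, $(U,w)$ is admissible at $x$ for every $(x,U)\in\Gamma$.

**Lemma 6** *The set $\Gamma$ has a finite partition into definable $C^1$ manifolds whose tangent spaces are all light.*

*Proof* Let $\xi_k$ be the tangent vector of $\Gamma^\circ$ that projects to $u_k$. By Lemma 5, each of our forms with weight greater than $w_k$ vanishes on $\xi_k$. If a wedge product is non-zero on some of the $\xi_k$, then a term of the corresponding determinant is non-zero. Its total weight is thus at most $\sum_kw_k\le\nu$. So the tangent spaces of $\Gamma^\circ$ are light.

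Take a Whitney stratification of $\Gamma$ compatible with $\Gamma^\circ$. By (D3), its $n$-dimensional strata are open in $\Gamma^\circ$, and their union is dense in $\Gamma$. By (D5), each tangent space of each stratum lies in a limit of light spaces. □

#### 3.1.3 Upper bound

Divide each form $\theta$ of weight $\omega$ by $\varepsilon^\omega$, and call the result $\theta^\varepsilon$. Equip $E$ with the Riemannian metric in which these forms are orthonormal. We denote its norm, open balls and induced volumes by $|\cdot|_\varepsilon$, $B_\varepsilon$ and $\operatorname{vol}^\varepsilon$. On a manifold with light tangent spaces, the Cauchy–Binet formula gives
$$\operatorname{vol}^\varepsilon\le\varepsilon^{-\nu}\operatorname{vol}^1. \tag{6}$$
The next lemma provides local coordinates with bounds independent of $\varepsilon$.

**Lemma 7** *Let $p\in E$ and $r\le1/4$. For every $(x,U)\in B_\varepsilon(p,r)$, the point $x$ lies in the cell of $p$. Further, there is a smooth map $\psi\colon B_\varepsilon(p,r)\to\mathbb R^N$ with $\psi(p)=0$ and*
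$$|d\psi(\xi)-\theta^\varepsilon(\xi)|\le3r\,|\xi|_\varepsilon ,$$
*where $\theta^\varepsilon(\xi)$ collects the values of all $N$ forms.*

*Proof* Write $p=(x_p,U_p)$, and put
$$h:=\varepsilon^{-w}U_p^\top(x-x_p),\qquad Y:=\varepsilon^{-w}U_p^\top U\varepsilon^w,\qquad \Theta:=\varepsilon^{-w}U^\top dU\,\varepsilon^w .$$
Then $dh=Y(\theta_k^\varepsilon)_k$ and $dY=Y\Theta$.

The entries of $\Theta$ below the diagonal are the $\theta_{ij}^\varepsilon$. Since $U^\top dU$ is skew-symmetric, the entries above the diagonal are no larger in absolute value. So $\Theta(\xi)$ has Frobenius norm at most $\sqrt2\,|(\theta^\varepsilon_{ij}(\xi))_{i>j}|$. Gronwall's inequality along a path from $p$ gives
$$|Y-I|\le e^{\sqrt2r}-1\le2r,\qquad |h|\le(1+2r)r\le1 .$$
The second bound is the first claim. The first bound gives the second claim with $\psi:=(h,(Y_{ij})_{i>j})$. □

We now show that every ball centred in $\Gamma$ contains a substantial part of one of finitely many manifolds. In dimension zero, volume means cardinality.

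**Lemma 8** *Let $0<r\le1/(8N)$. There are $c>0$ and finitely many definable families $(M_\varepsilon)$ of $C^1$ manifolds in $\Gamma$, each of fixed dimension, with the following property. For all $\varepsilon$ and $p\in\Gamma$, one of the families satisfies*
$$\operatorname{vol}^1\big(M_\varepsilon\cap B_\varepsilon(p,r)\big)\ge c\,\varepsilon^\nu .$$

*Proof* We prove the assertion for all $r$ and all $p\in S_\varepsilon$, where $(S_\varepsilon)$ is any definable family of subsets of $\Gamma$ of dimension at most $k$. The lemma is the case $S_\varepsilon=\Gamma$. We use induction on $k$. For $k=0$, take $M_\varepsilon=S_\varepsilon$.

Let $k\ge1$. By (D2) and the induction hypothesis, we may assume that each non-empty $S_\varepsilon$ is a $k$-dimensional manifold inside one part from Lemma 6. Then (6) holds on $S_\varepsilon$.

Partitioning once more, we may assume that a fixed set $J$ of $k$ forms $\theta^\varepsilon$ has the wedge product of largest absolute value on every tangent space of $S_\varepsilon$. By Cramer's rule, each other form is, on these spaces, a combination of those in $J$ with coefficients in $[-1,1]$. Hence
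$$|\xi|_\varepsilon\le N\,|\theta_J^\varepsilon(\xi)|\qquad\text{for }\xi\text{ tangent to }S_\varepsilon. \tag{7}$$

The sets $\overline{S_\varepsilon}\setminus S_\varepsilon$ form a definable family in $\Gamma$ of dimension less than $k$. Apply the induction hypothesis to it with radius $r/2$. This settles all $p\in S_\varepsilon$ at distance less than $r/2$ from $\overline{S_\varepsilon}\setminus S_\varepsilon$.

For any other $p\in S_\varepsilon$, the closed ball of radius $r/3$ about $p$ meets $S_\varepsilon$ in a compact set. Let $\psi_J$ consist of the components of $\psi$ indexed by $J$. By (7) and Lemma 7,
$$\frac{|\xi|_\varepsilon}{2N}\le|d\psi_J(\xi)|\le2|\xi|_\varepsilon$$
for $\xi$ tangent to $S_\varepsilon\cap B_\varepsilon(p,r)$. In particular, $\psi_J$ is a local diffeomorphism there.

Consider a segment in $\mathbb R^k$ that starts at $0$ and has length less than $r/(6N)$. Its lift from $p$ has length less than $r/3$. The lift therefore stays in the compact set and extends to the whole segment.

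Thus the image of $\psi_J$ contains the open ball of radius $r/(6N)$. As the Jacobian is at most $2^k$, we obtain $\operatorname{vol}^\varepsilon(S_\varepsilon\cap B_\varepsilon(p,r))\ge c$. By (6), the family $M_\varepsilon=S_\varepsilon$ serves these points. □

#### 3.1.4 Comparison of the two bounds

The bounds match, which gives our main result.

**Theorem 1** *Let $F$ be real-analytic on a neighbourhood of the box $D$. The following statements hold with constants depending on $F$ and $D$.*

*(a) The minimum number of $\varepsilon$-flat convex sets that cover $D$ is $\Theta(\varepsilon^{-\nu(F)})$.*

*(b) Every $\varepsilon$-formulation has $\Omega(\varepsilon^{-\nu(F)})$ feasible binary assignments, and hence at least $\nu(F)\log_2(1/\varepsilon)-O(1)$ binary variables.*

*(c) There is a sharp linear $\varepsilon$-formulation that is a relaxation and has at most $\nu(F)\log_2(1/\varepsilon)+O(1)$ binary variables. It has $O(\varepsilon^{-\nu(F)})$ continuous variables and constraints.*

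*Proof* (a) The lower bound follows from Lemma 4, since $B\cap D$ has positive volume.

For the upper bound, fix $\Omega$ and put $r:=1/(8N)$. Choose a maximal subset of $\Gamma$ whose points have pairwise distance at least $2r$ in the $\varepsilon$-metric. The balls of radius $r$ about these points are disjoint. The manifolds of Lemma 8 have bounded total $\operatorname{vol}^1$ by (1), so there are $O(\varepsilon^{-\nu})$ such points.

The balls of radius $2r\le1/4$ about them cover $\Gamma$. By Lemma 7, their cells cover $\overline\Omega$. By Lemma 1, these cells are $C_0\varepsilon$-flat. Take the union over all $\Omega$ and replace $\varepsilon$ by $\varepsilon/C_0$.

(b) For a fixed binary assignment, the feasible pairs $(x,z)$ form a convex set. Let $K$ be its projection onto $x$, intersected with $B\cap D$. Every simplex with vertices in $K$ is $\varepsilon$-flat, because we can interpolate feasible values of $z$ at its vertices.

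A bounded convex set contains a simplex whose volume is at least a fixed fraction of its own. By Lemma 4, $K$ thus has volume $O(\varepsilon^\nu)$. These sets $K$ cover $B\cap D$.

(c) By the proof of (a), $D$ is covered by $O(\varepsilon^{-\nu})$ parallelotopes $K_j$, on each of which $\|F-a_j\|\le\varepsilon/2$ for an affine map $a_j$. Put
$$P_j:=\{(x,z):\ x\in K_j\cap D,\ \|z-a_j(x)\|\le\varepsilon/2\}.$$
Assign distinct binary vectors $b_j$ of minimum common length. As in [18], take the convex hull of the sets $P_j\times\{b_j\}$.

The $b_j$ are vertices of the unit cube. Hence the points of this hull with binary last component are exactly those of the sets $P_j\times\{b_j\}$. The hull projects onto $\operatorname{conv}\bigcup_jP_j$, so the formulation is sharp. Balas' extended formulation [1] describes it with the stated size. □

For polynomial maps, a slight increase in the number of binary variables makes the formulation much smaller. We do not claim sharpness in this case.

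**Theorem 2** *Let $F$ be a fixed polynomial map with rational coefficients on a rational box. For every integer $L\ge2$, it has a linear $2^{-L}$-formulation that is a relaxation, has at most $\nu(F)L+\log_2L+O(1)$ binary variables, and has encoding length $L^{O(1)}$.*

The proof is given in Appendix A.

### 3.2 Evaluation of the exponent

#### 3.2.1 Scalar functions and quadratic maps

**Theorem 3** *If $F$ is real-analytic and scalar, then $\nu(F)=\frac12\max_{x\in D}\operatorname{rank}\nabla^2F(x)$.*

*Proof* Let $r$ be the maximum rank, and let $x$ be an interior point where it is attained. Such points are dense by analyticity. By lower semicontinuity, it suffices to prove $\nu(F,x)=r/2$.

In an admissible frame, the Hessian has a non-singular principal submatrix of order $r$. A non-zero term of its determinant gives a permutation $\pi$ of its indices with $w_i+w_{\pi(i)}\ge1$. Summing yields $\sum_iw_i\ge r/2$.

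For the converse, we use the classical fact that $\nabla F$ is constant near $x$ on $x+\ker\nabla^2F(x)$. Indeed, by the constant rank theorem, the local image of $\nabla F$ is a manifold. By symmetry of the Hessian, the tangent spaces of a fibre all equal the normal space of this manifold at one point. So the fibre is locally affine.

Give weight $0$ to a basis of the kernel and weight $1/2$ to a basis of a complement. A derivative of weight less than $1$ involves at most one complementary direction. If its order is at least two, it vanishes. □

Lower bounds on $\nu$ can be certified by an argument of Kempf–Ness type. Equip the homogeneous polynomials with the orthogonally invariant inner product in which the monomials $h^\alpha$ are orthogonal with squared norm $\alpha!$. For $P\ne0$, put
$$\mathcal G(P):=\big(\langle\partial_iP,\partial_jP\rangle\big)_{i,j}\big/\langle P,P\rangle .$$

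**Lemma 9** *Let $A$ be invertible, and let $P_1,\dots,P_s$ be non-zero homogeneous parts of components of $R_x(Ah)$. If $\lambda\ge0$ and $\sum_l\lambda_l\mathcal G(P_l)\preceq I$, then $\nu(F,x)\ge\sum_l\lambda_l$.*

*Proof* The number $\nu(F,x)$ is invariant under linear changes of variables, so assume $A=I$. The hypothesis is invariant under orthogonal changes. We may thus assume that an optimal frame is $(I,w)$.

For $P=\sum_\alpha c_\alpha h^\alpha$, the entry $\mathcal G(P)_{ii}$ is the mean of $\alpha_i$ under the distribution proportional to $\alpha!\,c_\alpha^2$. Admissibility gives $\sum_iw_i\mathcal G(P_l)_{ii}\ge1$. Multiply by $\lambda_l$ and sum. □

For comparison, we recover the quadratic formulas recalled in Sect. 1. By [10], the noncommutative rank of real $n\times n$ matrices $H_1,\dots,H_m$ is the minimum of $\operatorname{codim}V+\operatorname{codim}W$ over all subspaces with $V^\top H_lW=0$ for every $l$.

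**Proposition 1** *If $F$ is quadratic, then $2\nu(F)$ is the noncommutative rank of its Hessians. If $F$ lists the products $x_ix_j$ over the edges of a graph, then $\nu(F)$ is the fractional vertex cover number.*

*Proof* Let $(U,w)$ be admissible with $w\in[0,1]^n$. For $t\in(0,1)$, the spaces $\operatorname{span}\{u_i:w_i<t\}$ and $\operatorname{span}\{u_i:w_i\le1-t\}$ form a feasible pair. The mean over $t$ of the sum of their codimensions is $2\sum_iw_i$.

Conversely, if $(V,W)$ is feasible, then so is $(V\cap W,V+W)$ by symmetry. Use weight $0$ on $V\cap W$, weight $1/2$ on a complement in $V+W$, and weight $1$ on the remaining directions. This frame is admissible, with weight sum $\frac12(\operatorname{codim}V+\operatorname{codim}W)$.

For a graph, every fractional vertex cover is admissible in the coordinate frame. Lemma 9, applied to a maximum fractional matching, gives the reverse inequality by linear programming duality. □

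#### 3.2.2 A cubic map with exponent 10/3

Theorem 3 and Proposition 1 suggest that $2\nu(F)$ is always the maximum noncommutative rank of the Hessians. We show that this is false. In the seven variables $s_0,\dots,s_3,y_0,y_1,y_2$, define
$$F_2:=\begin{pmatrix}y_0s_0+y_1s_1+y_2s_2\\ y_0s_1+y_1s_2+y_2s_3\end{pmatrix},\qquad F_3:=F_2+(s_0s_3-s_1s_2)\begin{pmatrix}s_1\\ s_2\end{pmatrix}.$$

**Theorem 4** *At every point, the two Hessians of $F_3$ are simultaneously congruent to those of $F_2$. Nevertheless, on every box, $\nu(F_2)=3$ and $\nu(F_3)=10/3$.*

*Proof* For $F_2$, weight $0$ on $s$ and weight $1$ on $y$ are admissible. Its first component has Hessian rank $6$. Hence $\nu(F_2)=3$.

Put $c_l(s):=(s_l,s_{l+1})^\top$ and $d:=\det(c_0,c_2)$, so that $F_3=\sum_ly_lc_l+d\,c_1$. The Taylor remainder at $(s,y)$, in the increment $(v,\zeta)$, is
$$\sum_l\zeta_lc_l(v)+(\nabla d(s)^\top v)\,c_1(v)+d(v)\,c_1(s)+d(v)\,c_1(v).$$
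Cramer's rule gives
$$d(v)\,c_1(s)=\det\big(c_1(s),c_2(v)\big)\,c_0(v)+\det\big(c_0(v),c_1(s)\big)\,c_2(v).$$
So the remainder equals $F_3(v,\zeta+T_sv)$ for a matrix $T_s$. This proves the congruence. It also shows that $\nu(F_3,\cdot)$ is constant on $\mathbb R^7$.

At the origin, weight $1/3$ on $s$ and weight $2/3$ on $y$ are admissible. Thus $\nu(F_3)\le10/3$.

For the lower bound, let $\sigma>0$. Multiply $s_0$ and $s_3$ by $\sqrt\sigma$, and $y_1$ by $\sqrt{(1+\sigma)/2}$. The four homogeneous parts then have the following monomials and masses $\alpha!\,c_\alpha^2$.

| Part | Monomials | Masses | $\lambda_l$ |
|---|---|---|---|
| $P_1$ | $y_0s_0,\ y_1s_1,\ y_2s_2$ | $\sigma,\ (1+\sigma)/2,\ 1$ | $3/2$ |
| $P_2$ | $y_0s_1,\ y_1s_2,\ y_2s_3$ | $1,\ (1+\sigma)/2,\ \sigma$ | $3/2$ |
| $P_3$ | $s_0s_1s_3,\ s_1^2s_2$ | $\sigma^2,\ 2$ | $1/6$ |
| $P_4$ | $s_0s_2s_3,\ s_1s_2^2$ | $\sigma^2,\ 2$ | $1/6$ |

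Different first derivatives of one part have no common monomial. Hence $\sum_l\lambda_l\mathcal G(P_l)$ is diagonal. Its three entries for $y$ equal $1$. Its entries for $s_0$ and $s_3$ equal
$$\frac{\sigma}{1+\sigma}+\frac{\sigma^2}{3(\sigma^2+2)} .$$
This expression runs from $0$ to $4/3$, so it equals $1$ for some $\sigma$. The entries for $s_1$ and $s_2$ are equal by symmetry, and the trace is $\sum_l\lambda_l\deg P_l=7$. For this $\sigma$, the matrix is therefore the identity. Lemma 9 gives $\nu(F_3)\ge10/3$. □

### 3.3 Discussion and consequences for modelling

Consider a fixed univariate reformulation
$$F(x)=a(x)+\sum_{j=1}^kc_j\,g_j(\ell_j^\top x),$$
with $a$ affine, $c_j\in\mathbb R^m$, $\ell_j\ne0$ and non-affine analytic functions $g_j$. It needs only $O(\varepsilon^{-1/2})$ simplices in total. However, suppose that each $g_j$ is modelled to accuracy $O(\varepsilon)$ with its own binary variables. By Theorems 1 and 3, the model then needs at least $\frac k2\log_2(1/\varepsilon)-O(1)$ of them.

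Let $n_F$ be the codimension of the common kernel of all Hessians of $F$ on $D$. Then
$$k\ge n_F\ge2\nu(F).$$
The first inequality holds because vectors orthogonal to every $\ell_j$ lie in this kernel. For the second, put weight $0$ on the kernel and $1/2$ on a complement. Table 1 compares the two coefficients.

**Table 1** The optimal coefficient of $\log_2(1/\varepsilon)$ and the lower bound for separately modelled univariate terms

| Map | $\nu(F)$ | $n_F/2$ |
|---|---|---|
| $xy$ | $1$ | $1$ |
| $(xy_1,\dots,xy_r)$ | $1$ | $(r+1)/2$ |
| $xy/t$ on a positive box | $1$ | $3/2$ |
| $F_3$ | $10/3$ | $7/2$ |

For a single product, the two-square reformulation Bin1 of [2] and a uniform bivariate triangulation are thus both optimal up to an additive constant, when encoded logarithmically. The three-square reformulations Bin2 and Bin3 have coefficient $3/2$ when their terms are encoded separately. For products with a common factor, the loss of separate univariate modelling is unbounded in the number of products.

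**Remark 1** By Theorem 1(a), every $\varepsilon$-triangulation has $\Omega(\varepsilon^{-\nu(F)})$ simplices. For quadratic maps, this order is attained. Indeed, one frame is admissible everywhere, so we can tile by translates of one cell, intersect with $D$ and subdivide barycentrically. For general maps our cells overlap, and we do not claim a matching triangulation.

**Remark 2** The proof of Theorem 1(b) counts feasible assignments. It therefore also applies to bounded integer variables, if a variable with $K$ values is charged $\log_2K$.

## 4 Conclusion and discussion

For every fixed real-analytic map on a box, we have determined the number of binary variables needed for an $\varepsilon$-approximation up to an additive constant. A sharp linear relaxation attains this number, and arbitrary convex constraints save at most a constant number of binary variables. The coefficient is half a Hessian rank for scalar functions and quadratic maps, but in general it depends on higher derivatives.

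The results are asymptotic, and we have not estimated their constants. Two questions remain open. One is whether triangulations always attain the exponent $\nu(F)$. The other is whether general integer variables, counted regardless of their range, can lower the coefficient for maps such as $F_3$.

## Appendix A: A formulation of polylogarithmic size

*Proof of Theorem 2* Put $\varepsilon=2^{-L}$. It suffices to achieve error $O(\varepsilon)$ for large $L$, since we can increase $L$ by a constant.

For polynomial $F$, admissibility involves finitely many derivatives, and the weights in Lemma 2 are rational. Thus the sets $\Omega$ and $\Gamma$ and the families in Lemma 8 can be chosen semialgebraic over $\mathbb Q$.

*Parametrizing the cells.* Consider a $k$-dimensional family $M_\varepsilon$ from Lemma 8, a coordinate projection onto $\mathbb R^k$, and an index $j$ up to the bound in (D4). Map $t$ to the lexicographically $j$-th point of the fibre over $t$, if the fibre is finite and has such a point. Otherwise, map $t$ to a fixed algebraic point of $\Gamma$.

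Over all $\Omega$, there are finitely many such maps, and $t$ can be confined to a fixed cube. By rescaling, adding unused coordinates and subdividing the first coordinate, we combine them into one semialgebraic family of admissible cells
$$K_t=x_t+A_t[-1,1]^n,\qquad t\in[0,1]^n,$$
with parameter $\varepsilon$. By Lemmas 7 and 8 and inequality (1), for every $x\in D$ the set $T(x):=\{t:x\in K_t\}$ has measure at least $c\varepsilon^\nu$.

*Selecting the cells.* The sets $T(x)$ have bounded semialgebraic complexity. Their boundaries therefore meet $O(\delta^{1-n})$ cubes of a grid of width $\delta$; see [20]. For $\delta=\varepsilon^{n+1}$ and large $L$, each $T(x)$ contains a fraction at least $c\varepsilon^\nu/2$ of the grid points in $[0,1)^n$.

Identify these points with $\mathbb F_2^{n(n+1)L}$. Choose $\beta=\nu L+O(1)$ with $2^\beta c\varepsilon^\nu\ge4$. A uniformly random affine map from $\mathbb F_2^\beta$ to the grid has pairwise independent uniform values. By Chebyshev's inequality, its image misses a given $T(x)$ with probability at most $1/2$.

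Take a Euclidean $\varepsilon$-net of $D$ with $O(\varepsilon^{-n})$ points. By a union bound, there are $O(L)$ affine maps whose images together meet $T(x)$ for every point $x$ of the net. We repeat maps so that their number is a power of two. Since $|A_t^{-1}|\le1/\varepsilon$, the selected cells cover $D$ after dilation by $2$ about their centres. They are indexed by $\nu L+\log_2L+O(1)$ bits, which are our binary variables.

*Modelling the selection.* Confine $(x,z)$ to a fixed box $D\times[-Z,Z]^m$ containing the graph. For the selected $t$, we want to impose
$$\|A_t^{-1}(x-x_t)\|\le\tfrac52,\qquad \|z-F(x_t)-DF(x_t)(x-x_t)\|\le2C_0\varepsilon, \tag{8}$$
where we take $C_0$ rational. Round the coefficients of these linear inequalities to precision $\varepsilon^2$. By (2), for large $L$ the rounded system admits the graph over the part of the doubled cell in $D$. It also forces $x$ into the tripled cell, and hence implies $\|z-F(x)\|\le4C_0\varepsilon$.

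The coefficients in (8) are fixed semialgebraic functions of $(\varepsilon,t)$ over $\mathbb Q$, of magnitude $O(1/\varepsilon)$. Bisection with fixed quantifier-free formulas computes their rounded values in time polynomial in $L$. Thus a Boolean circuit of size $L^{O(1)}$ computes their binary digits from our binary variables.

Represent each NOT gate by a linear equation and each AND gate by the McCormick inequalities [15], using continuous variables. For binary inputs, all gate variables are forced to take their correct binary values. The product of an output digit with a coordinate of $(x,z)$ is then also represented exactly by the McCormick inequalities. This makes the rounded system (8) linear, with total encoding length $L^{O(1)}$. □
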